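# Opponents That Never Forget: Policy Regret Against Regular Fictitious Play in Revealing Partially Observable Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Known policy regret guarantees for partially observable Markov games (POMGs) require the opponent's memory to be bounded or to fade. We study an opponent that forgets nothing. At each step it responds to its current private signal and to the average of the learner's actions, or policies, at that step over all earlier episodes. The world and the response rule are unknown, and the opponent's actions are hidden.

We assume that the game is multi-step revealing and that responses satisfy a regularity condition, which holds for sampled and logit fictitious play. With $S$ states, horizon $H$, and fixed regularity order and revealing window, our algorithm has regret $\exp(\tilde O(\sqrt{SH}))\,T^{2/3}$ over $T$ episodes. The comparator is the best adaptive strategy that knows the model. For $H\gtrsim S$ we prove a lower bound of order $\min\{T,\exp(\Omega(\sqrt{SH}))\,T^{2/3}\}$, up to an additive $O(H\log T)$ term, even against fixed policies. We also show that if the opponent keeps separate averages for each of its private signals, a three-state game can force linear regret for $2^{\Omega(H)}$ episodes. The guarantees are statistical, not computational.

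## 1 Introduction

Policy regret (Arora et al., 2012) charges a learner for the reactions it provokes. Anonymous (2025) brought this criterion to POMGs, with a stationary opponent that responds smoothly to the learner's last $m$ policies. Arora (2026) sharpened the dependence on $m$ and allowed geometrically fading memory. In both models the learner can change policy, wait briefly, and face an opponent that has forgotten the earlier experiments.

The classical model of a learning opponent, fictitious play, does not allow this. It responds to the average of all past play. Consider a tax authority whose firms estimate audit rates from its whole record. After $t$ periods, changing their beliefs substantially takes on the order of $t$ more periods. Each experiment therefore *multiplies* the elapsed time, and an algorithm with polynomially many policy switches takes exponential time. Can an unknown POMG be learned against such an opponent, and at what cost?

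We answer this for opponents that react to their current private signal and to a running average known to the learner.

1. **Upper bound (Theorem 1).** Suppose the game is $\kappa$-step revealing and responses are regular of order $k$, for example polynomials of degree $k$. Then regret $\Lambda^{O(\sqrt{kSH}+k\kappa)}T^{2/3}$ is achievable. Here $\Lambda$ is polynomial in the problem parameters and the log-covering number. The comparator may change policy in every episode, so it may mislead the opponent and exploit it later.

2. **Lower bound (Theorem 2).** For $H\gtrsim kS$, policy regret is at least of order $\min\{T,2^{\Omega(\sqrt{kSH})}T^{2/3}\}$, less $O(kH\log T)$. The exponent $2/3$ is thus exact. For bounded $\kappa$, the exponent $\sqrt{kSH}$ is exact up to a factor $O(\log\Lambda)$.

3. **Limits (Theorem 3 and Proposition 1).** If the opponent files its records under its private signals, one unknown bit can cost $2^{\Omega(H)}$ episodes. If responses are only Lipschitz, regret can be $\Omega(T/\log T)$.

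### 1.1 Overview of Techniques

- **Small moves are almost free.** Moving the average by $\delta$ multiplies time by $1+\delta\cdot\mathrm{poly}$. We visit many random points of one small neighborhood and extrapolate with a Remez inequality. Extrapolating across $\ell$ steps costs $\Lambda^{O(k\ell)}$ in samples.
- **Few large moves are needed.** At each step, the matrix pairing pasts with futures has rank at most $S$. So $S$ large moves prepare the next $\ell$ steps, whatever the target accuracy. All large moves together cost $\Lambda^{O(SH/\ell)}$. The two costs balance at $\ell=\sqrt{SH/k}$.
- **Early records can be contained.** Exploration changes the opponent's behavior. This changes the learner's actions, which enter the record again. We break this feedback by reproducing the exact law of the comparator's actions in a slightly different environment.
- **The trade-off is unavoidable.** Using a Hadamard code, we build about $SH/\ell$ targets, any two of which need opposite beliefs on $\ell/2$ steps.

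### 1.2 Related Work

**Policy regret.** Nguyen-Tang and Arora (2024; 2025) treat Markov games with bounded memory and show that arbitrary unbounded memory is unlearnable. Anonymous (2025) and Arora (2026) are the closest works on POMGs. Liu et al. (2026) allow slowly varying comparators in repeated games under exponentially decaying memory. None of these guarantees covers a uniform average of the past.

**Playing against learners.** Dynamic strategies can beat every fixed commitment against mean-based learners (Deng et al., 2019). In unknown normal-form games, Brown et al. (2023) simulate $Q$ best-response queries in time exponential in $Q$, and they prove an exponential lower bound. Ananthakrishnan et al. (2025) find local Stackelberg equilibria against exact fictitious play, with an unavoidable $\exp(1/\varepsilon)$ cost. The multiplicative cost of queries, and steering an average through small interior moves, come from these two papers.

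**Partial observability.** We use the likelihood confidence sets of Liu et al. (2022; 2023). Barycentric spanners are due to Awerbuch and Kleinberg (2008). They were used for POMDPs by Golowich et al. (2022) and for low-rank sequence models by Liu and Moitra (2025). A related trade-off between samples and layers explored per round appears in deployment-efficient learning (Huang et al., 2022). Chen et al. (2023) prove a $T^{2/3}$ lower bound caused by multi-step revealing. Ours holds even when the learner sees the state.

## 2 Problem Setup and Preliminaries

The game has horizon $H$ and $S$ states. The learner has $A\ge2$ actions and $O$ observations. The opponent has $B$ actions and $Y$ signals.

**Interaction protocol.** An episode starts at $s_1\sim\nu$. At step $h$, a pair $(o_h,y_h)\sim\mathbf E_h(\cdot\mid s_h)$ is drawn. The learner sees $o_h$, receives a known reward $r_h(o_h)\in[0,1]$, and plays $a_h$. The opponent sees $y_h$ and plays $b_h$. Then $s_{h+1}\sim\mathbf T_h(\cdot\mid s_h,a_h,b_h)$.

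The learner observes only $\tau_h=(o_1,a_1,\dots,o_h,a_h)$. It may use any randomized history-dependent policy $\pi$. By Kuhn's theorem, this includes policies with internal randomness.

**The ledger.** Let $X$ be a polytope of dimension $D\ge1$, and let $\|\cdot\|$ be the norm with unit ball $X-X$. On $H$-tuples we take the maximum over steps. Episode $t$ writes a *record* $w^t\in X^H$. We allow either of two kinds.

- *Action records:* $X$ is the simplex over the learner's actions, and $w_h$ is the vertex $a_h$. The opponent never sees a policy.
- *Policy records:* $w=w(\pi)$ for a known map whose range contains every $H$-tuple of vertices. For example, $w_h(\pi)$ may list the action distribution at each observation, averaged uniformly over earlier histories.

Given a known prior record $w^0\in X^H$, the *ledger* in episode $t$ is
$$x^t=\frac1t\sum_{s=0}^{t-1}w^s .$$
The opponent plays $b_h\sim\phi_h(\cdot\mid y_h,x_h^t)$. The learner can compute $x^t$.

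The true model $\xi^\star=(\nu,\mathbf T,\mathbf E,\phi)$ belongs to a known class $\Xi$. Write $P_\xi^{\pi,x}$ for the law of $\tau_H$ under policy $\pi$ and ledger $x$. Define
$$d_h(\xi,\xi')=\sup_{\pi,x}\big\|P_\xi^{\pi,x}(\tau_h=\cdot)-P_{\xi'}^{\pi,x}(\tau_h=\cdot)\big\|_1,$$
with $d_h=d_H$ for $h>H$.

**Policy regret.** Let $V_T$ be the learner's expected total reward over $T\ge2$ episodes. Let $V_T(\pi)$ be the expected total reward from playing $\pi$ in every episode, with the ledger evolving accordingly. Let $\mathrm{OPT}_T$ be the supremum over all adaptive strategies that know $\xi^\star$. Then
$$\mathrm{PR}(T):=\sup_\pi V_T(\pi)-V_T\ \le\ \mathrm{Reg}(T):=\mathrm{OPT}_T-V_T .$$
Our upper bound is on $\mathrm{Reg}$. Our lower bounds are on $\mathrm{PR}$.

## 3 Structural Assumptions

### 3.1 Adversary Behavior Model

**Assumption 1 (Regular responses).** There are $k,L\ge1$ with the following property. Take any step $h$ and any two response rules $\phi,\phi'$ from $\Xi$. Let $g:X\to\mathbb R$ be any linear combination of the functions $\phi_h(b\mid y,\cdot)$ and $\phi_h'(b\mid y,\cdot)$, over all $b$ and $y$. Then:

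(a) $|g(x)-g(x')|\le L\|x-x'\|\sup_X|g|$ for all $x,x'\in X$.

(b) $\sup_\Sigma|g|\le(L/\mu)^k\sup_E|g|$ for every segment $\Sigma\subseteq X$ and every measurable $E\subseteq\Sigma$ of relative length $\mu>0$.

Part (a) plays the role of the posterior-Lipschitz condition of Anonymous (2025). Part (b) says that a response cannot be hidden in a small region of beliefs.

**Example 1 (Sampled fictitious play).** The opponent draws $k$ past records with replacement and applies an unknown rule to them and to $y_h$, in the spirit of Kaniovski and Young (1995). Its response is a polynomial of degree at most $k$ in $x_h$. All such polynomial responses are regular with $L=4k^2$. The case $k=1$ is an unbounded-memory version of the linear response in Anonymous (2025).

**Example 2 (Logit fictitious play).** Let $\phi_h(b\mid y,x)\propto\exp(\eta\,u_{h,y,b}(x))$, with unknown affine utilities $u_{h,y,b}:X\to[0,1]$. These responses are regular with $k=B^{2Y}$, and $L$ depends only on $B,Y,\eta$.

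Appendix G verifies both examples.

### 3.2 Multi-step Revealing POMGs

Fix a *cut* $h\in\{0,\dots,H-1\}$. A *$j$-step test* $f=(\pi',x',\sigma')$ runs a fresh policy $\pi'$ on steps $h+1,\dots,\min(h+j,H)$, with ledger entries $x'$. It then applies a $[-1,1]$-valued function $\sigma'$ to the learner's trajectory on those steps. Define $f_\xi\in\mathbb R^S$ by $f_\xi(s)=\mathbb E_\xi[\sigma'\mid s_{h+1}=s]$.

**Assumption 2 (Revealing).** There are $\kappa\ge1$ and $\alpha\in(0,1]$ such that, for every $\xi\in\Xi$, every cut and every $v\in\mathbb R^S$,
$$\alpha\sup_{\text{all tests }f}|\langle v,f_\xi\rangle|\ \le\sup_{\kappa\text{-step tests }f}|\langle v,f_\xi\rangle| .$$

The supremum on the left is at most $\|v\|_1$. So if the learner's emission matrices have $S$-th singular value at least $\alpha_1$, the assumption holds with $\kappa=1$ and $\alpha=\alpha_1/\sqrt S$. For $\kappa>1$, tests vary the ledger rather than the opponent's actions, which the learner cannot choose.

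## 4 Main Results

### 4.1 Algorithmic Framework

A *prefix* at cut $h$ is a triple $p=(\pi,x,\sigma)$. It consists of a policy and ledger entries for steps $1,\dots,h$, and a $[-1,1]$-valued function of $\tau_h$. Set
$$v_\xi(p)=\mathbb E_\xi^{\pi,x}\big[\sigma(\tau_h)\,\mathbf e_{s_{h+1}}\big]\in\mathbb R^S .$$

Replace $\Xi$ by a smallest subset that covers it within $T^{-2}$ in $d_H$. From now on, $|\Xi|$ denotes this covering number. Let $z$ be the centroid of $X$, and set
$$\ell=\lceil\sqrt{SH/k}\rceil,\quad I=\lceil H/\ell\rceil,\quad n=\lceil T^{2/3}\rceil,\quad \beta=\log(2|\Xi|T),\quad N=\lceil\log_2(|\Xi|SHT)\rceil,$$
$$\gamma=\frac1{2HL},\quad \rho=\frac{\gamma}{D+1},\quad \delta=\frac\rho N,\quad X^\circ=(1-\gamma)X+\gamma z,\quad X^\delta=z+\delta(X-z).$$
Note that $X^\delta\subseteq X^\circ$.

A prefix is *interior* if its ledger entries lie in $X^\circ$. A *spanner* for $\xi$ is a list of at most $S$ interior prefixes $p_j$ with two properties. The vectors $v_\xi(p_j)$ are linearly independent, and every interior prefix has $v_\xi(p)=\sum_jc_jv_\xi(p_j)$ with $|c_j|\le1$. One is obtained by maximizing the absolute determinant within the span, using compactness and Cramer's rule. At cut $0$ it has one element.

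**Algorithm 1 (Steer, probe, extrapolate).**

1. Play $n$ arbitrary episodes. Set $\mathcal C\leftarrow\Xi$.
2. For $i=0,\dots,I-1$, with cut $h=i\ell$:
   - Choose $\hat\xi\in\mathcal C$ and a spanner $p_j=(\pi_j,x_j,\sigma_j)$ for $\hat\xi$.
   - For each $j$, repeat the following $N$ times.
     - Draw $W_{h+1},\dots,W_H$ independently and uniformly from $X^\delta$.
     - Perform $n$ rounds. In each, steer the ledger to $(x_j,W)$ by Lemma 3. Then play one episode, using $\pi_j$ through step $h$ and uniform actions afterwards.
   - Delete from $\mathcal C$ every model whose log-likelihood on all episodes so far is more than $\beta$ below the maximum over $\Xi$.
3. Play arbitrarily until episode $T_0$, defined in Lemma 4.
4. Choose $\hat\xi\in\mathcal C$. From then on, play a $1/T$-optimal policy in the Bellman equation (4) of $\hat\xi$.

### 4.2 Policy Regret Bounds

**Theorem 1 (Upper bound).** Consider the ledger model of Section 2, with either kind of record, under Assumptions 1 and 2. Let $\Lambda=2SAHDL\beta/\alpha$. For an absolute constant $C$, Algorithm 1 satisfies
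$$\mathrm{Reg}(T)\ \le\ \Lambda^{C(\sqrt{kSH}+k\kappa)}\;T^{2/3}.$$

For tabular worlds and polynomial responses of fixed degree, $\beta$ is polynomial in the sizes and in $\log T$. Then $\log\Lambda$ is logarithmic in the sizes, in $1/\alpha$ and in $\log T$. This is the factor hidden by $\tilde O$ in the abstract.

**Theorem 2 (Lower bound).** Let $k\ge1$, $S\ge8$, $H\ge2^{14}kS$ and $T\ge2$ be integers. There is a class of at most $SH$ models with action records, $A=2$, a known response of degree $k$, and $\kappa=\alpha=1$, such that every algorithm has
$$\mathrm{PR}(T)\ \ge\ \frac1{800}\min\Big\{T,\ 2^{\sqrt{kSH}/1536}\,T^{2/3}\Big\}-kH(1+\log T)$$
on some model of the class.

Theorem 1 uses the fact that the learner knows and controls what is recorded. The next result shows what can happen otherwise.

**Theorem 3 (Private ledgers).** Suppose the opponent instead keeps a separate average of the learner's actions for each pair $(h,y)$, updated only when it sees signal $y$ at step $h$. Let $T=2^i$ with $i\ge1$, and let $H\ge512i+1$. There are two three-state models, with a known linear response and states visible to the learner, such that every algorithm has $\mathrm{PR}(T)\ge(T-1)/5$ on one of them.

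**Proposition 1 (Lipschitz responses do not suffice).** There is a class of $O(\log^2T)$ models with $H=2$, $A=3$, visible states and Lipschitz responses, on which every algorithm has worst-case policy regret $\Omega(T/\log T)$ for large $T$. The class satisfies Assumption 1(a) with $L=O(\log T)$.

**Comparison with prior work.** For memory $m$, Arora (2026) obtains $\tilde O(H\sqrt{\bar\beta d_ET}+mH\log T)$ against fixed policies, where $d_E$ is an eluder dimension and $\bar\beta$ a confidence radius. This is vacuous for our opponent, which has $m=T$. Theorem 2 shows that the change of rate is real. With a sliding window of length $m$, its games reduce to bandits with fewer than $SH$ arms and switching cost $m$, where phased elimination gives $\tilde O(\sqrt{SHT}+mSH)$. The opponent classes are not nested: the earlier papers allow responses to depend on the whole private history within an episode.

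**Proof overview of Theorem 1.**

1. Surviving models fit every policy and ledger that was probed (Appendix A).
2. Exploration lasts $\Lambda^{O(\sqrt{kSH})}n$ episodes (Appendix B).
3. Local probes control all tests of length $\ell+\kappa$ after a spanner prefix (Appendix C).
4. Low rank extends this control to all prefixes, one block at a time (Appendix D).
5. A uniformly accurate model suffices to compete with $\mathrm{OPT}_T$ (Appendix E).

## 5 Conclusion and Discussion

Revealing POMGs can be learned against regular opponents that respond to a known average of the entire past. For fixed $k,\kappa$ and $H\gtrsim S$, the worst-case cost is $T^{2/3}$ times $\exp(\tilde\Theta(\sqrt{SH}))$, capped at linear regret.

The algorithm is not computationally efficient, and a logarithmic gap remains in the exponent. We do not treat opponents that plan using the ledger entries of later steps. The case of action counts indexed by a publicly observed state also remains open.

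## A Validity of Confidence Sets

Suppose $d_H(\xi,\xi')\le T^{-2}$. Under any strategy, the two laws of the whole interaction are then within $1/T$ in $\ell_1$, so the expected total rewards differ by at most $H$. At a cost of $2H$ in regret, we may therefore assume that $\xi^\star$ belongs to the finite cover $\Xi$.

**Lemma 1.** $\|P_\xi^{\pi,x}-P_\xi^{\pi,x'}\|_1\le HL\|x-x'\|$.

*Proof.* Apply Assumption 1(a) to $g=\sum_b\pm\phi_h(b\mid y,\cdot)$, for which $|g|\le1$. This shows that $\phi_h(\cdot\mid y,\cdot)$ is $L$-Lipschitz into $\ell_1$. Now change the ledger one step at a time. ∎

**Lemma 2.** With probability at least $1-1/T$, the model $\xi^\star$ is never deleted, and every $\xi$ that survives an update made after episode $t$ satisfies
$$\sum_{s\le t}\big\|P_\xi^{\pi^s,x^s}-P_{\xi^\star}^{\pi^s,x^s}\big\|_1^2\le12\beta .$$

*Proof.* Let $Z_t$ be the likelihood ratio of $\xi$ to $\xi^\star$ after $t$ episodes. Let $\mathsf h_s^2=\sum_\tau(\sqrt{P_\xi(\tau)}-\sqrt{P_{\xi^\star}(\tau)})^2$, evaluated at $(\pi^s,x^s)$. Since $\sum_\tau\sqrt{P_\xi P_{\xi^\star}}=1-\mathsf h_s^2/2$, both $Z_t$ and $Z_t^{1/2}\exp(\frac12\sum_{s\le t}\mathsf h_s^2)$ are nonnegative supermartingales.

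By Ville's inequality and a union bound, with probability at least $1-1/T$ both stay at most $e^\beta$ for all $t$ and $\xi$. The first bound keeps $\xi^\star$ in $\mathcal C$. A survivor has $Z_t\ge e^{-\beta}$, so the second gives $\sum_s\mathsf h_s^2\le3\beta$. Finally, the $\ell_1$ distance in episode $s$ is at most $2\mathsf h_s$. ∎

## B Steering the Ledger

The *debt* to a target $x$ at episode $t$ is $t\|x^t-x\|$. One episode increases it by at most $1$.

**Lemma 3.** If $x\in(X^\circ)^H$ and the debt is $\Delta$, then $\lceil\Delta/\rho\rceil$ episodes suffice to make the debt at most $D$.

*Proof.* The centroid of a $D$-dimensional convex body satisfies $z-(w'-z)/D\in X$ for every $w'\in X$ (Minkowski–Radon). Hence $z=(w'+D\tilde w)/(D+1)$ for some $\tilde w\in X$. It follows that $z+(w-w')/(D+1)\in X$ for all $w,w'\in X$. Therefore $X^\circ+\rho(X-X)\subseteq X$.

Assume $\Delta>0$ and put $n'=\lceil\Delta/\rho\rceil$. Then $\bar w_h=x_h-t(x_h^t-x_h)/n'$ lies in $X$. Writing records with sum $n'\bar w$ would cancel the debt.

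By Carathéodory's theorem, $\bar w_h=\sum_{i=0}^D\lambda_iv_i$ for vertices $v_i$ and convex weights $\lambda_i$. Round the numbers $n'\lambda_i$ to nonnegative integers $n_i$ with sum $n'$ and errors below $1$. Write $v_i$ at step $h$ in $n_i$ episodes. This can be done for all $h$ at once, because every tuple of vertices can be written. The remaining error $\sum_{i\ge1}(n_i-n'\lambda_i)(v_i-v_0)$ has norm at most $D$. ∎

**Lemma 4.** Step 2 of Algorithm 1 ends before episode
$$T_0:=\big\lceil(n+1)(14DN/\rho)^{1+\sqrt{kSH}}\big\rceil .$$

*Proof.* Consider the $Nn$ rounds for one spanner element, starting at episode $t\ge n$. A round with debt $\Delta$ takes at most $\Delta/\rho+2$ episodes. The debt is at most:

- $t$ in the first round;
- $D+1+\delta t'$ in the first round after a later draw of $W$, where $t'$ is the current episode;
- $D+1$ in every other round.

We have $\delta/\rho=1/N$ and $(D+1)/\rho+2\le3D/\rho$. So the episode index afterwards is at most
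$$(1+1/N)^N\,(2t+3DNn)/\rho\le(14DN/\rho)\,t .$$
There are at most $1+S(I-1)\le1+\sqrt{kSH}$ spanner elements in total. ∎

If $T_0\ge T$, Theorem 1 follows from $\mathrm{Reg}(T)\le HT_0$. We assume $T_0<T$ from now on.

## C Extrapolation from Local Probes

Put $\omega=(\delta/(2HDL^2))^k$. The next proof uses the ray argument of Brudnyi and Ganzburg (1973).

**Lemma 5.** Let $j\le H$ and let $G:X^j\to\mathbb R$ be continuous. Suppose that in each variable separately, $G$ is a linear combination as in Assumption 1. If $W$ is uniform on $(X^\delta)^j$, then $|G(W)|\ge\omega^j\sup|G|$ with probability at least $1/2$.

*Proof.* First take a nonzero function $g$ of one variable. Apply Assumption 1(b) to the segment from $z$ to a maximizer of $|g|$. Its initial $\delta$-fraction lies in $X^\delta$, so
$$\sup_{X^\delta}|g|\ge(\delta/L)^k\sup_X|g| .$$

Let $x^*$ maximize $|g|$ on $X^\delta$, and let
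$$E=\{x\in X^\delta:\ |g(x)|<(2HDL)^{-k}|g(x^*)|\}.$$
By Assumption 1(b), $E$ has relative length at most $1/(2HD)$ in each maximal segment of $X^\delta$ starting at $x^*$. Given its direction from $x^*$, a uniform point of $X^\delta$ has relative position $r\in[0,1]$ with density $Dr^{D-1}\le D$. So $E$ has probability at most $1/(2H)$. Outside $E$, we have $|g|\ge\omega\sup_X|g|$.

For general $G$, start at a maximizer of $|G|$ and replace its coordinates by those of $W$, one at a time. Given the earlier replacements, each retains a fraction $\omega$ of the current absolute value, except with probability $1/(2H)$. A union bound finishes the proof. ∎

For a prefix $p$ and a test $f$ at the same cut, put $M_\xi(p,f)=\langle v_\xi(p),f_\xi\rangle$. This is the expectation of $\sigma\sigma'$ when the test follows the prefix. Define
$$\zeta=(A/\omega)^{\ell+\kappa}\big(\sqrt{12\beta/n}+2HLD/n\big).$$

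**Lemma 6.** With probability at least $1-2/T$, the event of Lemma 2 holds together with the following. In every stage, every $\xi$ surviving that stage satisfies
$$|M_\xi(p_j,f)-M_{\xi^\star}(p_j,f)|\le\zeta\tag{1}$$
for all spanner elements $p_j$ of the stage and all $(\ell+\kappa)$-step tests $f$.

*Proof.* Fix a stage, an index $j$ and $\xi\in\Xi$. Condition on the history before the $N$ draws for $p_j$. Choose a test $(\pi',x',\sigma')$ that maximizes the left side of (1). Let $G$ be the difference in (1) as a function of $x'$ alone.

Each trajectory probability is linear in the response probabilities of any single step, so Lemma 5 applies to $G$. Except with probability $2^{-N}$, some draw has $|G(W)|\ge\omega^{\ell+\kappa}\sup|G|$. There are at most $HS|\Xi|$ choices of stage, index and model, so the total failure probability is at most $1/T$.

Suppose $\xi$ survives the stage. Let $u$ be the policy and target ledger of such a draw. By Lemma 2, in one of its $n$ probing episodes the laws under $\xi$ and $\xi^\star$ are within $\sqrt{12\beta/n}$. By Lemma 3, that episode's ledger is within $D/n$ of the target. Lemma 1 gives
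$$\|P^u_\xi-P^u_{\xi^\star}\|_1\le\sqrt{12\beta/n}+2HLD/n .$$
The action probabilities of $\pi'$ exceed the uniform ones by at most a factor $A$ per step. Hence $|G(W)|\le A^{\ell+\kappa}\|P^u_\xi-P^u_{\xi^\star}\|_1$, which proves (1). ∎

## D From Spanners to Uniform Accuracy

**Lemma 7.** Let $\Delta=\sup_{p,f}|M_\xi(p,f)-M_{\xi'}(p,f)|$, over all prefixes and $j$-step tests at cut $h$. Then
$$\Delta\le d_{h+j}(\xi,\xi')\le2S\Delta .$$

*Proof.* The first inequality holds because $|\sigma\sigma'|\le1$. For the second, define a seminorm on $\mathbb R^{2S}$ by
$$F(v,v')=\sup_f|\langle v,f_\xi\rangle-\langle v',f_{\xi'}\rangle| .$$

Fix $(\pi,x)$. Let $q(\tau_h)\in\mathbb R^{2S}$ list the joint probabilities of $\tau_h$ and each value of $s_{h+1}$ in the two models. For each $\tau_h$, the continuation of $\pi$ together with any sign function is a test. So the $\ell_1$ distance through step $h+j$ is at most $\sum_{\tau_h}F(q(\tau_h))$.

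Apply Auerbach's lemma modulo the kernel of $F$. It gives at most $2S$ linear functionals $\lambda_i$ with $\max_i|\lambda_i|\le F\le\sum_i|\lambda_i|$. Put $\sigma_i(\tau_h)=\operatorname{sign}\lambda_i(q(\tau_h))$ and $p^{(i)}=(\pi,x,\sigma_i)$. Then
$$\sum_{\tau_h}F(q(\tau_h))\le\sum_i\lambda_i\Big(\sum_{\tau_h}\sigma_i(\tau_h)q(\tau_h)\Big)\le\sum_iF\big(v_\xi(p^{(i)}),v_{\xi'}(p^{(i)})\big)\le2S\Delta .\qquad∎$$

The next lemma shows that keeping the ledger in $X^\circ$ causes no additive error. This is why $\gamma$, and hence the cost of a large move, need not depend on the target accuracy.

**Lemma 8.** Let $(p_j)$ be a spanner for $\hat\xi$. Every prefix $p$, interior or not, satisfies $v_{\hat\xi}(p)=\sum_jc_jv_{\hat\xi}(p_j)$ with $|c_j|\le2$.

*Proof.* Fix a linear functional $\lambda$. Let $K$ and $K^\circ$ be the suprema of $|\lambda(v_{\hat\xi}(p))|$ over all prefixes and over interior prefixes.

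Replace each ledger entry $x_i$ of a prefix by $(1-\gamma)x_i+\gamma z$, one at a time. By Assumption 1(a), each replacement changes $\lambda(v_{\hat\xi}(p))$ by at most $L\gamma K$. Hence $K\le K^\circ+K/2$, so $K\le2K^\circ$.

Apply this first to functionals that vanish on the span of the spanner, for which $K^\circ=0$. It shows that $v_{\hat\xi}(p)$ lies in that span. Then apply it to the coordinate functionals, for which $K^\circ=1$. ∎

**Proposition 2.** On the event of Lemma 6, every model left after Step 2 satisfies
$$d_H(\xi,\xi^\star)\le\varepsilon:=(22S^2/\alpha)^I\zeta .$$

*Proof.* Set $\varepsilon_0=0$ and $\varepsilon_{i+1}=18S^2\varepsilon_i/\alpha+4S^2\zeta$. We show by induction that survivors of stage $i$ satisfy $d_{(i+1)\ell+\kappa}(\xi,\xi^\star)\le\varepsilon_{i+1}$.

Let $h=i\ell$. Let $\hat\xi$ be the model chosen in stage $i$, and let $\xi$ survive that stage. Take any prefix $p$, with coefficients $c_j$ from Lemma 8. For any model $\xi'$, define
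$$R_{\xi'}=v_{\xi'}(p)-\sum_jc_jv_{\xi'}(p_j),$$
so that $R_{\hat\xi}=0$. We claim that every test $f$ satisfies
$$|\langle R_\xi,f_\xi\rangle|+|\langle R_{\xi^\star},f_{\xi^\star}\rangle|\le9S\varepsilon_i/\alpha .\tag{2}$$

If $i=0$, a prefix is a scalar multiplying the initial distribution. Then $R_{\xi'}=0$ in every model, and (2) holds.

If $i\ge1$ and $f$ has $\kappa$ steps, subtract $\langle R_{\hat\xi},f_{\hat\xi}\rangle=0$ and use Lemma 7:
$$|\langle R_{\xi'},f_{\xi'}\rangle|\le(1+2S)\,d_{h+\kappa}(\xi',\hat\xi).$$
By induction, this distance is at most $2\varepsilon_i$ for $\xi'=\xi$ and at most $\varepsilon_i$ for $\xi'=\xi^\star$. Assumption 2 extends both bounds to all tests at a cost of $1/\alpha$. This proves (2).

Combining (1) and (2), every $(\ell+\kappa)$-step test satisfies
$$|M_\xi(p,f)-M_{\xi^\star}(p,f)|\le9S\varepsilon_i/\alpha+2S\zeta .\tag{3}$$
Lemma 7 completes the induction. Finally, $I\ell\ge H$ and $\varepsilon_I\le\varepsilon$. ∎

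## E Competing with the Best Strategy

Given the model, the episode index and the ledger form the state of a finite-horizon decision process. Its optimal values satisfy $U_{T+1}^\xi=0$ and
$$U_t^\xi(x)=\sup_\pi\mathbb E_\xi^{\pi,x}\Big[\sum_hr_h(o_h)+U_{t+1}^\xi\Big(\frac{tx+w}{t+1}\Big)\Big].\tag{4}$$
In particular, $\mathrm{OPT}_T=U_1^{\xi^\star}(w^0)$.

**Lemma 9 (Exact imitation of records).** Suppose $\|P_\xi^{\pi,x}-P_{\xi'}^{\pi,x'}\|_1\le\epsilon$. There is a policy $\pi'$ such that the record has the same law under $(\xi',\pi',x')$ as under $(\xi,\pi,x)$, and the expected episode rewards differ by at most $H^2\epsilon$.

*Proof.* For policy records, take $\pi'=\pi$.

For action records, let $q(a_{1:h})$ and $q'(a_{1:h})$ be the laws of the action prefix under $(\xi,\pi,x)$ and $(\xi',\pi,x')$. We build $\pi'$ in the environment $(\xi',x')$ step by step, keeping the law of its action prefix equal to $q$.

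The policy starts *faithful*. While faithful, it draws a proposal from $\pi$. Let $\bar q(a_{1:h})$ be the probability that it enters step $h$ faithful, has played $a_{1:h-1}$, and proposes $a_h$. Then $\bar q\le q'$. It accepts the proposal with probability $\min(1,q/\bar q)$, evaluated at $a_{1:h}$. Otherwise it becomes unfaithful for the rest of the episode.

The accepted mass at $a_{1:h}$ is $\min(q,\bar q)$. By induction, the remaining mass with prefix $a_{1:h-1}$ is $\sum_a(q-\bar q)_+(a_{1:h-1},a)$. An unfaithful policy plays $a$ with probability proportional to $(q-\bar q)_+(a_{1:h-1},a)$. The law of $a_{1:h}$ is then exactly $q$.

The probability of a rejection at step $h$ is
$$\sum(\bar q-q)_+\le\sum(q'-q)_+\le\epsilon/2 .$$
So in $(\xi',x')$, the runs of $\pi'$ and $\pi$ can be coupled to agree with probability at least $1-H\epsilon/2$. The rewards in the statement differ by at most $H^2\epsilon/2+H\epsilon/2\le H^2\epsilon$. ∎

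**Lemma 10.** With $\Gamma=H^3L(1+\log T)$,
$$|U_t^\xi(x)-U_t^{\xi'}(x')|\le H^2T\,d_H(\xi,\xi')+\Gamma\,t\|x-x'\| .$$

*Proof.* Let $\Delta=t\|x-x'\|$. Adding the same record to both ledgers leaves this quantity unchanged. By Lemma 1, Lemma 9 applies in either direction with $\epsilon=d_H(\xi,\xi')+HL\Delta/t$. Backward induction in (4) therefore bounds the difference by
$$\sum_{s=t}^TH^2\big(d_H(\xi,\xi')+HL\Delta/s\big).\qquad∎$$

**Proof of Theorem 1.** The event of Lemma 6 fails with probability at most $2/T$, which contributes at most $2H$ to the regret. So condition on an exploration history with $d_H(\hat\xi,\xi^\star)\le\varepsilon$. By Lemma 10,
$$\mathrm{OPT}_T\le HT_0+\sup_xU_{T_0}^{\xi^\star}(x)\le U_{T_0}^{\hat\xi}(x^{T_0})+(H+\Gamma)T_0+H^2T\varepsilon .$$

Consider an episode $t\ge T_0$. By Lemma 10, its reward plus $U_{t+1}^{\hat\xi}(x^{t+1})$ ranges over an interval of length at most $H+\Gamma$ as the trajectory varies. Its conditional expectation under $\xi^\star$ is thus at least $U_t^{\hat\xi}(x^t)-1/T-(H+\Gamma)\varepsilon$. Summing over $t$ gives
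$$\mathrm{Reg}(T)=O\big(\Gamma\,(T_0+\varepsilon T)\big).$$

The quantities $N$, $1/\rho$, $1/\delta$ and $\Gamma$ are all $\Lambda^{O(1)}$. Also $I\le1+\sqrt{kSH}$ and $k(\ell+\kappa)\le\sqrt{kSH}+2k\kappa$. Since $n=\lceil T^{2/3}\rceil$, both $T_0$ and $\varepsilon T$ are at most $\Lambda^{O(\sqrt{kSH}+k\kappa)}T^{2/3}$. ∎

## F Proof of the Lower Bound (Theorem 2)

Notation in this appendix is local.

**Parameters.** Let $m$ be the largest power of two with $m\le S-3$. Let $\ell$ be the power of two in $[\sqrt{SH/k},2\sqrt{SH/k})$, so $\ell\ge m$. The Hadamard code contains words $c_0,\dots,c_{m-1}\in\{0,1\}^\ell$ at pairwise distance $\ell/2$. Set
$$J=\lfloor H/(2\ell)\rfloor,\quad M=J(m-1),\quad Q=2^{\sqrt{kSH}/512},\quad\theta=e^{-k\ell/8},\quad\iota=kH(1+\log T).$$
Since $J\ge H/(4\ell)$ and $m-1\ge S/8$, we have $M\ge\sqrt{kSH}/64\ge16$. Hence $2^{M/8}\ge Q$. Also $\theta\le1/Q\le1/2$.

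**Adversary.** The learner's actions are bits, and $w^0$ is uniform at each step. The opponent has no signal. It plays $b\in\{0,1\}$ with probability $x_h(b)^k$, and a third action otherwise.

**World.** The learner sees the state. There are $m$ lane states and three further states: win, lose and dead. Win pays $1$ and all other states pay $0$. Win and lose lead to dead, which is absorbing.

An episode has $J$ blocks. In each block, the learner's first $\log_2m$ actions spell a lane $j\in\{0,\dots,m-1\}$, with the lane states storing the bits so far. Then come $\ell$ *checks*. At the $r$-th check, the state becomes dead unless the opponent plays $c_j(r)$.

Completing lane $0$ leads to the next block, or to dead after the last block. Completing lane $j\ge1$ in block $i$ *pulls arm* $e=(i,j)$. The next state is then win with probability $\mu_e$, and lose otherwise. There are $M$ arms, and the construction uses at most $2J\ell\le H$ steps.

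Set $\epsilon=\frac14\min\{1,(Q/T)^{1/3}\}$. In model $0$, all means are $1/2$. In model $e$, the mean of arm $e$ is raised to $1/2+\epsilon$.

Until the episode leaves the lanes, the observations are determined by the learner's actions. We may therefore regard the learner as choosing a random target arm, or no target, before each episode. Let $c_e(h)$ be the bit required at check $h$ on the way to $e$. Target $e$ is pulled with probability
$$p_e(x)=\prod_hx_h(c_e(h))^k .$$

Consider the fixed policy that spells $e$ and plays $c_e(h)$ at the checks. It has $x_h^t(c_e(h))=1-1/(2t)$, so it fails in episode $t$ with probability at most $kH/(2t)$. Its total reward is at least $\mu_e(T-\iota/2)$.

**Step 1: changing arms doubles time.** Call $x$ *near* $e$ if $p_e(x)\ge\theta$. This implies $\sum_h(1-x_h(c_e(h)))\le\ell/8$.

Suppose $x^t$ is near $e$ and $x^{t'}$ is near $e'\ne e$, with $t\le t'$. The two arms require opposite bits at $\ell/2$ checks. Over those checks, the differences $x_h^t(c_e(h))-x_h^{t'}(c_e(h))$ sum to at least $\ell/4$. So one of them is at least $1/2$. Averaging moves a coordinate by at most $1-t/t'$. Hence
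$$t'\ge2t.\tag{5}$$

**Step 2: some arm is rarely pulled.** Put $R=\epsilon T/200$. Suppose, for contradiction, that an algorithm has $\mathrm{PR}(T)<R-\iota$ in every model.

Call an episode *off* if it has no target or the ledger is not near its target. Let $G$ count the off episodes. In model $0$, an off episode earns at most $1/4$ in expectation, and any other earns at most $1/2$. So $\mathrm{PR}(T)\ge(\mathbb E_0G-\iota)/4$ in that model. It follows that $\mathbb E_0G\le4R$ and $R\ge1$.

Let $t_0=\lceil32R\rceil+1$, so that $t_0\le34R\le T/4$. Suppose the ledger is near two different arms during $[t_0,T]$. By (5), it is then near no arm for at least $t_0-1$ episodes, all of which are off. By Markov's inequality, this has probability at most $1/8$ in model $0$.

Let $u=\lfloor M/8\rfloor-2$ and $t_1=2^{-u}t_0$. By (5), the ledger is near at most $u+1$ arms during $[t_1,t_0]$. The expected number of arms it is near during $[t_1,T]$ is therefore at most $u+2+M/8\le M/4$.

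Let $t_e$ be the first episode at or after $t_1$ in which the ledger is near $e$. Some arm $e$ has $\mathbb P_0(t_e\le T)\le1/4$. Between $t_1$ and $t_e$, this arm is pulled only in off episodes, each time with probability at most $\theta$. In model $0$, its expected number of pulls before $\min(t_e,T+1)$ is at most
$$t_1+4\theta R\le276R/Q .$$

**Step 3: change of measure.** The Bernoulli divergence between $1/2$ and $1/2+\epsilon$ is at most $4\epsilon^2$. By the chain rule, the divergence between models $0$ and $e$ on the history before $\min(t_e,T+1)$ is at most
$$4\epsilon^2\cdot\frac{276R}{Q}=5.52\,\frac{\epsilon^3T}{Q}\le\frac18 .$$
This history determines whether $t_e\le T$. Pinsker's inequality gives $\mathbb P_e(t_e\le T)\le1/2$.

In model $e$, an episode earns at most $1/2$ in expectation when the ledger is not near $e$, and at most $1/2+\epsilon$ otherwise. The learner thus earns at most $T/2+\epsilon(t_1+T/2)$. The fixed policy for $e$ earns at least $(1/2+\epsilon)T-\iota$. So $\mathrm{PR}(T)\ge\epsilon T/4-\iota>R-\iota$, a contradiction.

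Since $R=\frac1{800}\min\{T,Q^{1/3}T^{2/3}\}$, the theorem follows. ∎

## G Supplementary Results on the Assumptions

### G.1 Proof of Theorem 3

**World.** The states are $0,1,\bot$, and actions and signals are bits. The two models differ in a bit $\vartheta$. In state $s\in\{0,1\}$, the opponent sees $y=s\oplus\vartheta$. In state $\bot$, it sees an independent uniform bit.

The first state is uniform on $\{0,1\}$. If $s_h\ne\bot$ and $b_h=0$, the next state is again uniform on $\{0,1\}$. Otherwise it is $\bot$. The learner earns $1$ if $s_H\ne\bot$.

**Adversary.** Urn $(h,y)$ starts with one ball labeled $y$. A ball is *wrong* if its label differs from the signal of its urn. At step $h$, the opponent samples a ball from urn $(h,y_h)$, replaces it, and plays $b_h=1$ exactly when the ball is wrong. It then adds a ball labeled $a_h$ to that urn.

The policy $a_h=s_h\oplus\vartheta$ never adds a wrong ball, so it earns $T$.

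**Regret lower bound.** Divide the first $512i$ steps into segments $0,\dots,i-1$ of length $512$. Let $\mathcal E_j$ be the event that segment $j$ holds at least $32\cdot2^j$ wrong balls after episode $2^j$.

The law of the learner's first trajectory does not depend on $\vartheta$, and each ball it adds is wrong for exactly one value of $\vartheta$. So $\mathbb P(\mathcal E_0)\ge1/2$ for some $\vartheta$. Fix that value.

In episode $t$, each urn has at most $t$ balls. Suppose the two urns of step $h$ hold $n_h$ wrong balls in total. A run not yet in $\bot$ then falls into it at step $h$ with probability at least $n_h/(2t)$. Given $\mathcal E_j$, each episode in $(2^j,2^{j+1}]$ therefore survives segment $j$ with conditional probability at most $e^{-8}$. By a union bound over subsets, more than half of these $2^j$ episodes fail, except with probability $(2e^{-4})^{2^j}$.

If $j+1<i$, the failed episodes add at least $256\cdot2^j$ balls to segment $j+1$ while in $\bot$. Each is wrong with conditional probability $1/2$, whatever the learner plays. By Hoeffding's inequality, at least $64\cdot2^j$ of the first $256\cdot2^j$ are wrong, except with probability $e^{-32\cdot2^j}$. This is the event $\mathcal E_{j+1}$.

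The exceptional probabilities sum to less than $0.04$. So with probability at least $0.48$, at least half of episodes $2,\dots,T$ earn nothing. Hence $\mathrm{PR}(T)\ge(T-1)/5$. ∎

### G.2 Proof of Proposition 1

The obstruction is the short path of a running average, as in Ananthakrishnan et al. (2025).

Use action records, and identify the step-1 ledger with its first two coordinates. Let $r=1/(600\log T)$, and take a grid of spacing $3r$ in $[1/8,3/8]^2$. It has $O(\log^2T)$ points, and at least $(12r)^{-2}\ge4\log T/r$. In the model indexed by grid point $c$, the opponent plays an action that pays the learner $1$ with probability
$$\tfrac12+\big(r-\|x-c\|_\infty\big)_+ .$$
Its other action pays $0$. The bumps have disjoint supports, so Assumption 1(a) holds with $L=2/r$.

The ledger's path has length at most $\log T$, and the supports are at least $r$ apart. So the path enters at most $1+\log T/r$ supports, which is at most half of them. Against the constant response $1/2$, some support $c$ is thus entered with probability at most $1/2$. The same holds in model $c$, since the two laws agree until entry. In that model the learner earns at most $T/2+rT/2$.

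The fixed policy that samples its action from $c$ has $\mathbb E\|x^t-c\|_\infty=O(t^{-1/2})$. It earns $T/2+rT-O(\sqrt T)$. Hence $\mathrm{PR}(T)\ge rT/2-O(\sqrt T)$. ∎

### G.3 Verification of Examples 1 and 2

For $x,c\in X$, write $G(s)=g(x+s(c-x))$ on $[0,1]$. Suppose $|G'(0)|\le K\sup|G|$ on every such segment. Since $c-c'=(c-x)-(c'-x)$, every derivative of $g$ in a direction of $X-X$ is at most $2K\sup_X|g|$. So part (a) holds with $L=2K$.

**Example 1.** Here $G$ is a polynomial of degree at most $k$. Markov's polynomial inequality gives $K=2k^2$. The Remez inequality states that $\sup_{[0,1]}|G|\le(4/|E|)^k\sup_E|G|$, which gives part (b).

**Example 2.** Write $G=p/q$, where $q$ is the product of the $2Y$ softmax denominators. Then $|q'/q|\le2Y\eta$. The numerator $p$ is a combination of at most $k=B^{2Y}$ exponentials $e^{\lambda s}$ with real $|\lambda|\le2Y\eta$.

For such $p$, the Turán–Nazarov inequality (Nazarov, 1993) states that
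$$\sup_{[0,1]}|p|\le e^{2Y\eta}(C_0/|E|)^{k-1}\sup_E|p|,$$
with $C_0$ an absolute constant. Since $q$ varies by at most a factor $e^{2Y\eta}$, this gives part (b).

The function $p$ also solves a monic linear differential equation of order $k$, with coefficients bounded in terms of $B,Y,\eta$. The supremum norm of a solution is continuous in the coefficients and the initial data, and it is positive for nonzero data. By compactness, $|p'(0)|\le C(B,Y,\eta)\sup|p|$. Together with the bound on $q'/q$, this gives a constant $K$ depending only on $B,Y,\eta$, and hence part (a). ∎
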